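# SELECTIVE PREFERENCE FEEDBACK NEEDS 2r + 2 SCORES: THE UNIFORM INFORMATION ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many score levels are needed to learn the sign of a preference when the response logit is an unknown polynomial of degree $r$? At a true model with constant response probability, a recent phase diagram gives the threshold $r+2$ and a $\Delta^{-(2r+2)}\log(1/\delta)$ lower bound, without an attaining rule. We show that, on every neighborhood of that model, no fixed-confidence rule exists with fewer than $2r+2$ scores, and the worst-case cost is at least of order $\Delta^{-(4r+2)}\log(1/\delta)$. In particular, adding a scored tie to binary feedback does not make learning possible.

We also prove matching upper bounds. The local minimax cost is $\Theta(\Delta^{-2N}\log(1/\delta))$ once there are more than $N$ scores, where $N$ is an algebraic contact order. For all but finitely many response rates, $N=2r+O(r^{0.525})$. Outside these rates, $N=2r+1$ whenever one of $r+1$, $r+2$, $2r+1$ is prime, which covers every $r\le6$. The threshold $2r+2$ and the exponent $4r+2$ are then exact. Our rule also attains the earlier pointwise bound, with its constant, as $\delta\to0$.

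## 1 INTRODUCTION

When users choose whether to report a preference, a change in utility can be mistaken for a change in willingness to answer. Anonymous (2026, Theorem 2) analyzes this confounding for $J$ scored categories and a response logit of degree $r$. That theorem fixes a true model with utility $\Delta$ and constant response probability. If $J\le r+1$, this model has an *alias*: a model of opposite sign with the same observed law. If $J\ge r+2$, its KL distance from the opposite sign is of order $\Delta^{2r+2}$.

A fixed-confidence rule must also be correct at nearby models, whose response probabilities are not constant. Both members of a confusable pair can then adjust their response logits, which supplies $r$ further parameters. We determine their effect in the same model and under the same notion of correctness.

There are three results. *First*, the separation between any two nearby models is governed by one integer, the maximal order of vanishing of $\sinh D(z)-e^{M(z)}\sinh z$ over polynomials $D,M$ of degree at most $r$. *Second*, this order is always at least $2r+1$, by a Brouwer degree computation. A $p$-adic argument shows that, for generic response rates, this bound is exact for infinitely many $r$ and asymptotically exact as $r\to\infty$. *Third*, we obtain the uniform phase diagram. Impossibility extends from $J\le r+1$ to $J\le2r+1$, the lower-bound exponent rises from $2r+2$ to $4r+2$, and a sequential rule attains the minimax order.

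Several neighboring ideas are established.

- Rotnitzky et al. (2000) derive pointwise rates under singular information.
- Heinrich & Kahn (2018) separate pointwise from minimax rates in finite mixtures. Song (2026) obtains uniform rates in a Gaussian–probit selection model.
- Ho & Nguyen (2019) relate rates to the solvability of limiting polynomial systems, and our rescaling argument follows that approach. Yang & Wu (2026) give a general framework in which matching contact and inverse orders determine minimax rates.
- The reflection symmetry of the logistic link, which explains the case of response rate $1/2$ below, appears in Miao et al. (2016, Examples 2–3).
- Our stopping rule is a generalized likelihood-ratio test (Chernoff, 1959; Garivier & Kaufmann, 2016).

The contribution here is the construction of the aliases, the sharp inverse inequality, and the evaluation of its exponent.

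## 2 Complete experiment and two-model contact

Fix $r\ge1$, scores $y_1<\dots<y_J$ with $J\ge2$, and positive weights $\omega_j$ summing to one. Let $\mathcal V_r$ be the real polynomials of degree at most $r$, and let $\sigma(t)=(1+e^{-t})^{-1}$. A model $\theta=(u,g)\in\mathbb R\times\mathcal V_r$ has the law

$$
P_\theta(j)=p_u(j)\,\sigma(g(y_j)),\qquad P_\theta(\perp)=1-\sum_jP_\theta(j), \tag{1}
$$

where $p_u(j)=\omega_je^{uy_j-\psi(u)}$ and $\psi(u)=\log\sum_j\omega_je^{uy_j}$. The symbol $\perp$ denotes observed nonresponse.

A *class around* $a\in\mathbb R$ is a set $\mathcal K=[-u_0,u_0]\times\mathcal G$, where $u_0>0$ and $\mathcal G\subset\mathcal V_r$ is compact with the constant polynomial $a$ in its interior. These are the classes used by Anonymous (2026). A *small* class is one contained in a sufficiently small neighborhood of $(0,a)$. Constants $c,C>0$ may depend on $r$, the scores, the weights and the class, but not on $\Delta$ or $\delta$.

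A rule observes independent draws from $P_\theta$, stops at time $\tau$, and reports a sign. It is *$\delta$-correct* if, at every $\theta\in\mathcal K$ with $u\ne0$, it stops almost surely and reports $\operatorname{sgn}u$ with probability at least $1-\delta$. Change of measure (Kaufmann et al., 2016, Lemma 1) and continuity at $u'=0$ give, for $\delta<1/2$,

$$
\mathbb E_\theta\tau\ge\frac{\mathrm{kl}(1-\delta,\delta)}{I(\theta)},\qquad
I(\theta)=\min_{\theta'\in\mathcal K:\ uu'\le0}D_{\rm KL}(P_\theta\|P_{\theta'}). \tag{2}
$$

For $J\ge r+2$, Anonymous (2026) proves $I(\Delta,a)=C_{J,r}\Delta^{2r+2}+O(\Delta^{2r+3})$ with an explicit $C_{J,r}>0$. We study the minimax cost

$$
T(\Delta,\delta)=\inf_{\delta\text{-correct rules}}\ \sup_{\theta\in\mathcal K:\ |u|\ge\Delta}\mathbb E_\theta\tau,
$$

which is infinite if no such rule exists.

For $D,M\in\mathcal V_r$, put $f_{D,M}(z)=\sinh D(z)-e^{M(z)}\sinh z$. The *contact order* is

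$$
N_r(a)=\sup\{\operatorname{ord}_0f_{D,M}:\ D,M\in\mathcal V_r,\ M(0)=a\}, \tag{3}
$$

where $\operatorname{ord}_0$ is the order of vanishing at zero. Theorem 2 shows that it is finite when $a\ne0$.

**Theorem 1 (A: Two-model contact).** Let $a\ne0$ and $N=N_r(a)$.

(i) For every $J$ and all small $\Delta>0$, there are $g_\pm=a+O(\Delta)$ in $\mathcal V_r$ with
$$D_{\rm KL}(P_{\Delta,g_+}\|P_{-\Delta,g_-})\le C\Delta^{2N}.$$

(ii) If $J\ge N+1$, then on every small class around $a$,
$$
\|P_\theta-P_{\theta'}\|_1\ge c\,|u-u'|^N\qquad\text{for all }\theta,\theta'\in\mathcal K. \tag{4}
$$

(iii) Let $J\ge7r-3$. Suppose that the probabilities $\sigma(g(y_j))$, $g\in\mathcal G$, are all above $1/2$ or all below $1/2$. Then (4) holds without smallness, with $N$ replaced by the largest $N_r(a')$ over constants $a'\in\mathcal G$.

The proof starts from an identity that expresses the difference of two laws through $J$ values of $f_{D,M}$. The main difficulty in (ii) is that the response coefficients may vanish much more slowly than $u-u'$. A weighted rescaling treats all relative speeds together. Appendix B gives the argument.

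## 3 Value of the contact order

Set $\nu_r=2r+1$ if one of $r+1$, $r+2$, $2r+1$ is prime. Otherwise, let $\nu_r$ be the least prime above $2r+1$. For large $x$, the interval $[x-x^{0.525},x]$ contains a prime (Baker et al., 2001). Hence $\nu_r=2r+O(r^{0.525})$.

**Theorem 2 (B: Contact order of the logistic link).** Let $r\ge1$.

(i) $N_r(0)=\infty$, and $2r+1\le N_r(a)\le5r-2$ for every $a\ne0$.

(ii) There is a finite set $E_r$ such that $N_r(a)\le\nu_r$ for all $a\notin E_r$. For each $a\in E_r$, the number $e^a$ is algebraic.

(iii) One may take $E_1=E_2=\{0\}$. Nonzero exceptions do occur: $N_4(a)\ge11$ for some $a<0$.

Order $2r+1$ requires a *real* solution of $r-1$ polynomial equations in $r-1$ unknowns, so counting parameters is not enough. We deform the equations until their solutions are the real factors of $1-z^{2r-1}$ of degree $r-1$. All these factors have the same orientation, so the Brouwer degree is nonzero.

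For (ii), infinitely many exceptions would force a solution in the limit $e^a\to0$. In that limit the equations identify power sums with scaled Bernoulli numbers, and their denominators rule out a solution. The proofs are in Appendix A.

## 4 Uniform support–nuisance phase diagram

**Theorem 3 (C: Uniform phase diagram).** Let $\mathcal K$ be a class around $a$, and put $N=N_r(a)$.

(i) If $J\le2r+1$, or if $a=0$, then for every small $\Delta>0$ there are $g_\pm=a+O(\Delta)$ in $\mathcal G$ with
$$P_{\Delta,g_+}=P_{-\Delta,g_-}.$$
No $\delta$-correct rule exists for any $\delta<1/2$.

(ii) If $a\ne0$, then for every $J$, all small $\Delta$ and all $\delta\le1/4$,
$$
T(\Delta,\delta)\ge c\,\Delta^{-2N}\log(1/\delta)\ge c\,\Delta^{-(4r+2)}\log(1/\delta).
$$

(iii) Suppose that $a\ne0$, $J\ge N+1$, and $\mathcal K$ is small. Then, in the same range of $\Delta$ and $\delta$,
$$
T(\Delta,\delta)\asymp\Delta^{-2N}\log(1/\delta). \tag{5}
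$$
There is also a $\delta$-correct rule, not depending on $\Delta$, that satisfies at every $\theta\in\mathcal K$ with $u\ne0$
$$
\mathbb E_\theta\tau\le C|u|^{-2N}\Big(\log\frac1\delta+\log\log\big(e^e+|u|^{-1}\big)\Big),\qquad
\lim_{\delta\to0}\frac{\mathbb E_\theta\tau}{\log(1/\delta)}=\frac1{I(\theta)}. \tag{6}
$$
These conclusions hold, more generally, on any class around $a$ that satisfies (4).

Suppose that $\nu_r=2r+1$ and $a\notin E_r$. By Theorems 2 and 3, **learning on a small class is possible if and only if $J\ge2r+2$, and its minimax cost is $\Theta(\Delta^{-(4r+2)}\log(1/\delta))$**. The condition on $r$ holds for every $r\le12$ except $7$. At $\theta=(\Delta,a)$, the limit in (6) attains the lower bound of Anonymous (2026), including the constant $C_{J,r}$.

### 4.1 A scored tie is not enough

Take scores $(-1,0,1)$ with $\omega_1=\omega_3$, and put $k=\Delta+\operatorname{arsinh}(e^a\sinh\Delta)$. Then $\psi$ is even and $e^{\Delta}\sigma(a-k)=e^{-\Delta}\sigma(a+k)$. Therefore

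$$
P_{\Delta,\ a-ky}=P_{-\Delta,\ a+ky}.
$$

Both models belong to any class around $a$ once $\Delta$ is small. This applies to the symmetric ternary benchmark of Anonymous (2026).

For $r=1$, a fourth score removes the obstruction. By Theorem 1(iii), the cost is then $\Theta(\Delta^{-6}\log(1/\delta))$ on every class whose response probabilities stay on one side of $1/2$.

## 5 What does uniformity change?

| Number of scores | At the constant-response model (Anonymous, 2026) | On a small class around it |
|---|---|---|
| $J\le r+1$ | exact alias | no correct rule |
| $r+2\le J\le2r+1$ | $\Omega(\Delta^{-(2r+2)}\log(1/\delta))$ | no correct rule |
| $J\ge2r+2$ | $\Omega(\Delta^{-(2r+2)}\log(1/\delta))$ | $\Omega(\Delta^{-(4r+2)}\log(1/\delta))$ |
| $J\ge N+1$ | the same lower bound, now attained by (6) | $\Theta(\Delta^{-2N}\log(1/\delta))$ |

Table 1: Pointwise and uniform conclusions for $a\ne0$. The last two rows describe the same range when $N=2r+1$.

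The two columns are consistent. In the second row the constant-response model has no alias, but nearby models do. The earlier lower bound there concerns an empty set of rules.

### 5.1 Scope

We have not proved that $N_r(a)=2r+1$ generically for every $r$. The first unresolved degree is $7$, where $15\le N_7(a)\le17$ outside $E_7$. When $N>2r+1$, our lower bound holds for $2r+2\le J\le N$, but we do not decide whether a correct rule exists in that range.

The minimax cost is determined up to a constant factor. We treat a single protocol and make no claim about computational cost.

## A Proof of Theorem 2

### A.1 Polynomial equations

Write $\lambda=e^a$, $\chi(w)=\sinh(w)/w$, and $Q_b(z)=1+b_1z+\dots+b_{r-1}z^{r-1}$. Define polynomials $F_n$ with rational coefficients by

$$
\sum_{n\ge1}F_n(b,\alpha,h)z^n=\log Q_b(z)+\log\chi(\alpha zQ_b(z))-\log\chi(hz). \tag{7}
$$

With $B_n$ the Bernoulli numbers,

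$$
\log\chi(w)=\sum_{n\ge2}\frac{2^nB_n}{n\,n!}w^n=\frac{w^2}6-\frac{w^4}{180}+\frac{w^6}{2835}-\frac{w^8}{37800}+\cdots.
$$

Give $b_i$ weight $i$ and give $\alpha,h$ weight one. Then $F_n$ is homogeneous of weight $n$. Put $\mathbf F=(F_{r+1},\dots,F_{2r-1})$, which is empty when $r=1$.

If $M(0)=a$ and $\operatorname{ord}_0f_{D,M}\ge2$, then $D=\lambda zQ_b$ for some real $b$. For such $D$,

$$
f_{D,M}=e^M\sinh z\,\Big[\exp\Big(a-M+\sum_{n\ge1}F_n(b,\lambda,1)z^n\Big)-1\Big]. \tag{8}
$$

The order is at least $r+2$ exactly when $M=M_b:=a+\sum_{n=1}^rF_n(b,\lambda,1)z^n$. Thus, for $k\ge r$,

$$
N_r(a)\ge k+2\iff\text{some real }b\text{ satisfies }F_n(b,\lambda,1)=0\text{ for all }r<n\le k. \tag{9}
$$

The first assertion of the next lemma is classical; see Conca et al. (2009) for characteristic zero.

**Lemma 4 (Consecutive power sums).** Let $\xi_1,\dots,\xi_k$ lie in a field of characteristic zero or greater than $k$. If $\sum_i\xi_i^n=0$ for $k$ consecutive positive integers $n$, then all $\xi_i$ vanish.

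Consequently, $\mathbf F(b,0,0)=0$ has only the complex solution $b=0$. The complex solutions of $\mathbf F(b,\alpha,h)=0$ stay bounded when $\alpha,h$ stay bounded.

*Proof.* The multiplicities of the distinct nonzero $\xi_i$ solve a nonsingular homogeneous Vandermonde system. They are nonzero in the field, so no nonzero $\xi_i$ exists.

Writing $Q_b=\prod_{i=1}^{r-1}(1-\xi_iz)$ gives $F_n(b,0,0)=-\frac1n\sum_i\xi_i^n$. This proves the second assertion.

Suppose that $t=\max_i|b_i|^{1/i}\to\infty$ along solutions with bounded $\alpha,h$. By homogeneity, a subsequence of $((b_i/t^i)_i,\alpha/t,h/t)$ converges to a solution $(b_*,0,0)$ with $b_*\ne0$. This is a contradiction. □

### A.2 Existence of real solutions

Using a mapping degree to force real solutions is a standard device; compare Eremenko & Gabrielov (2002). The roots-of-unity fiber below is familiar from the quantum cohomology of Grassmannians.

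**Lemma 5 (Nonzero degree).** For $r\ge2$ and $\lambda>0$, the map $b\mapsto\mathbf F(b,\lambda,1)$ has Brouwer degree $\binom{r-1}{\lfloor(r-1)/2\rfloor}$ over zero on every sufficiently large centered ball in $\mathbb R^{r-1}$.

*Proof.* *Deformation.* By Lemma 4, the zeros of $\mathbf F(b,t\lambda,t)$ are bounded uniformly for $0\le t\le1$. It therefore suffices to treat $\mathbf F(b,0,0)$.

Let $H_t(b)$ list the coefficients of $z^{r+1},\dots,z^{2r-1}$ in $(1-Q_b^{-t})/t$. This is polynomial in $(t,b)$, and $H_0=\mathbf F(\cdot,0,0)$. Suppose that $H_t(b)=0$ with $0<t\le1$. The series $Y=Q_b^{-t}$ satisfies $Q_bY'+tQ_b'Y=0$, so its coefficients obey

$$
nY_n=-\sum_{i=1}^{r-1}(n-i+ti)\,b_iY_{n-i}.
$$

Since $r-1$ consecutive coefficients vanish, $Y$ is a polynomial. Comparing leading coefficients in the differential equation gives $\deg Y+t\deg Q_b=0$. Hence $b=0$, and $H_0$ and $H_1$ have the same degree.

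*One fiber.* The map $H_1$ is weighted homogeneous and vanishes only at zero, so it is proper. We may compute its degree over $(0,\dots,0,-1)$.

Write $Q=Q_b$. The point $b$ lies in this fiber exactly when $1/Q=Y+z^{2r-1}+O(z^{2r})$ for some $Y\in\mathcal V_r$. Since $\deg QY\le2r-1$, this is equivalent to

$$QY=1-z^{2r-1}.$$

Thus $Q$ is a real divisor of $1-z^{2r-1}$ of degree exactly $r-1$, normalized by $Q(0)=1$. That polynomial has one real linear factor and $r-1$ distinct irreducible quadratic factors. The number of such divisors is $\binom{r-1}{\lfloor(r-1)/2\rfloor}$.

*Orientation.* At such a point, vary $Q$ in the direction $zS$, where $\deg S\le r-2$. The derivative of $H_1$ lists the coefficients of $z^{r+1},\dots,z^{2r-1}$ in

$$zS/Q^2=zSY/Q+O(z^{2r}).$$

Let $R$, of degree at most $r-2$, represent $z^{-r}YS$ in $\mathbb R[z]/(Q)$. Then $(zSY-z^{r+1}R)/Q$ is a polynomial of degree at most $r$. The listed coefficients are therefore the first $r-1$ coefficients of $R/Q$.

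The map from $R$ to these coefficients is triangular with unit diagonal. Hence the Jacobian determinant is that of multiplication by $z^{-r}Y$ on $\mathbb R[z]/(Q)$, namely

$$\prod_{Q(\zeta)=0}\zeta^{-r}Y(\zeta).$$

The polynomials $Q$ and $Y$ are coprime, so each conjugate pair of roots contributes a positive factor. The only possible real root of $Q$ is $1$. If it occurs, then $Y$ has no real root and $Y(0)=1$, so $Y(1)>0$. Every point of the fiber therefore contributes $+1$. □

Lemma 5 and (9) give $N_r(a)\ge2r+1$ for $r\ge2$. For $r=1$, use (9) with $k=1$.

### A.3 A bound for every nonzero intercept

We use an elementary zero count. Let $U,V$ be nonzero real polynomials, let $H$ be a nonconstant real polynomial, and put

$$G=Ue^H-V,\qquad W=(U'+H'U)V-UV'.$$

Then $W\ne0$, $\deg W=\deg U+\deg V+\deg H-1$, and

$$
\operatorname{ord}_0G\le\deg W+1,\qquad
\#\{\text{real zeros of }G\}\le\deg W+\deg V+1, \tag{10}
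$$

where zeros are counted with multiplicity.

The first bound follows from $UG'-(U'+H'U)G=W$. For the second, remove $\gcd(U,V)$, of degree $k$, to obtain $U_1,V_1$ and a corresponding $W_1$ of degree $\deg W-2k$. The zeros of $U_1e^H-V_1$ avoid the roots of $V_1$, and $(U_1e^H/V_1)'=W_1e^H/V_1^2$. Apply Rolle's theorem on the intervals cut out by these roots. The total count is at most $k+(\deg W-2k)+(\deg V-k+1)$.

**Lemma 6 (Zeros of the contact function).** If $D,M\in\mathcal V_r$ and $(D,M)\ne(z,0)$, then $\operatorname{ord}_0f_{D,M}\le5r-2$, and $f_{D,M}$ has at most $7r-4$ real zeros.

*Proof.* Put $A=D-M$, $B=-D-M$, and $\varphi=2e^{-M}f_{D,M}=e^A-e^B-2\sinh z$. Then

$$
G:=e^{-B}(\varphi''-\varphi)=Ue^{2D}-V,\qquad U=A''+A'^2-1,\quad V=B''+B'^2-1.
$$

Both $U$ and $V$ have degree at most $2r-2$.

Suppose that $G\not\equiv0$. Either (10) applies, or $G$ is a polynomial of degree at most $2r-2$ times a nonvanishing function. In both cases $\operatorname{ord}_0G\le5r-4$, and $G$ has at most $7r-6$ real zeros. The order bound for $\varphi$ follows at once. The zero bound follows from two applications of Rolle's theorem, since $\varphi''-\varphi=e^{z}(e^{-2z}(e^z\varphi)')'$.

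If $G\equiv0$ and $\varphi\not\equiv0$, then $\varphi$ is a combination of $e^z$ and $e^{-z}$. It has at most one real zero, which is simple.

Finally, suppose that $\varphi\equiv0$. Then $D(0)=0$ and $D'(0)=e^{M(0)}>0$. Thus $e^{2D}$ is not rational, and $G\equiv0$ forces $U=V=0$. Comparing degrees shows that $A'$ and $B'$ are constants in $\{\pm1\}$. Since $A'-B'=2D'$, we obtain $D=z$ and then $M=0$. □

Lemma 6 and the identity $f_{z,0}\equiv0$ complete part (i).

### A.4 The arithmetic obstruction

**Lemma 7 (No solution at $\lambda=0$).** The equations $F_n(b,0,1)=0$, $r<n<\nu_r$, have no complex solution.

*Proof.* Choose an odd prime $p$ and a set $S$ of $r$ consecutive indices by the first applicable case:

- If $\nu_r$ is prime, take $p=\nu_r$ and $S=\{p-r,\dots,p-1\}$.
- If $r+2$ is prime, take $p=r+2$ and $S=\{r+1,\dots,2r\}=\{p-1,\dots,2p-4\}$.
- If $r+1$ is prime, take $p=r+1$ and $S=\{r+1,\dots,2r\}=\{p,\dots,2p-2\}$.

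In each case $p>r$, and every $n\in S$ satisfies $r<n<\nu_r$ and $n\le2p-2$. Exactly one element $n_*\in S$ is divisible by $p-1$, and it is an endpoint of $S$.

By the Nullstellensatz, a complex solution would give an algebraic one. Write $Q_b=\prod_{i=1}^{r-1}(1-\xi_iz)$. The equations become

$$\sum_i\xi_i^n=-\frac{2^nB_n}{n!}.$$

Extend the $p$-adic valuation $v$ to $\overline{\mathbb Q}$, with $v(p)=1$. By the von Staudt–Clausen theorem, for $n\ge2$ we have $v(B_n)=-1$ if $p-1$ divides $n$, and $v(B_n)\ge0$ otherwise. Also $v(n!)=0$ for $n<p$, and $v(n!)=1$ for $p\le n\le2p-2$.

Put $\eta_i=p^{1/(p-1)}\xi_i$. For $n\in S$,

$$
v\Big(\sum_i\eta_i^n\Big)=\frac n{p-1}+v(B_n)-v(n!).
$$

This is zero at $n=n_*$ and positive at the other $r-1$ indices, which are consecutive.

The value at $n_*$ is impossible when $r=1$. For $r\ge2$ it shows that $\min_iv(\eta_i)\le0$. Divide all the $\eta_i$ by one of least valuation. The quotients have nonnegative valuation, and one equals $1$. Their power sums at the other $r-1$ indices still have positive valuation. Their images in the residue field, which has characteristic $p>r-1$, contradict Lemma 4. □

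To prove part (ii), let $\Lambda$ be the set of $\lambda\in\mathbb C$ for which the equations $F_n(b,\lambda,1)=0$, $r<n<\nu_r$, have a complex solution. By Chevalley's theorem $\Lambda$ is constructible, so it is finite or cofinite.

If it were cofinite, there would be solutions with $\lambda\to0$. The equations include $\mathbf F=0$, so these solutions are bounded by Lemma 4. A limit point would contradict Lemma 7. Thus $\Lambda$ is finite.

Every field automorphism of $\mathbb C$ preserves $\Lambda$, so its elements are algebraic. By (9), $N_r(a)>\nu_r$ implies $e^a\in\Lambda$. Take $E_r=\{a\in\mathbb R:e^a\in\Lambda\}$.

### A.5 Low degrees

For $r=1$, the two bounds in part (i) agree. For $r=2$, we have $F_3(b,\lambda,1)=b_1(b_1^2+\lambda^2)/3$, whose only real zero is $b_1=0$. There $F_4=(1-\lambda^4)/180$, which is nonzero when $a\ne0$. Hence $N_2(a)=5$.

For $r=4$, take $Q_b=1+tz^2$, $\alpha=1$ and $h=\sqrt\mu$. All odd-indexed $F_n$ vanish. The equations $F_6=F_8=0$ read

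$$
\mu^3=A(t):=945t^3+\tfrac{945}2t^2-63t+1,\qquad
\mu^4=B(t):=9450t^4+1260t^2-80t+1.
$$

Both polynomials exceed $1$ for $t\ge1$. The function $A^{1/3}-B^{1/4}$ is positive at $t=1$, because $A(1)>11^3$ and $B(1)<11^4$. It is negative for large $t$, because $945^4<9450^3$.

There is therefore a solution with $\mu>1$. Homogeneity and (9) give $N_4(-\frac12\log\mu)\ge11$. This proves Theorem 2. □

## B Proof of Theorem 1

### B.1 Exact comparison of two laws

Take $\theta_\pm=(u_\pm,g_\pm)$ with $u_+>u_-$. Define

$$
h=\frac{u_+-u_-}2,\qquad m=\frac{\psi(u_+)-\psi(u_-)}{u_+-u_-},\qquad x=y-m,\qquad x_j=y_j-m.
$$

The mean value theorem gives $y_1<m<y_J$. As functions of $x$, put

$$
\bar M=\frac{g_++g_-}2,\qquad \bar D=\frac{g_--g_+}2-hx,\qquad f=\sinh\bar D-e^{\bar M}\sinh(hx).
$$

Since $p_{u_+}(j)/p_{u_-}(j)=e^{2hx_j}$, substitution in (1) gives

$$
\frac1{P_{\theta_+}(j)}-\frac1{P_{\theta_-}(j)}=\frac{2e^{-\bar M(x_j)}f(x_j)}{\sqrt{p_{u_+}(j)p_{u_-}(j)}}.
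$$

On a compact class all probabilities are bounded below, and the answered masses determine the mass of $\perp$. Therefore

$$
\|P_{\theta_+}-P_{\theta_-}\|_1\asymp\max_j|f(x_j)|. \tag{11}
$$

Conversely, given $D,M\in\mathcal V_r$, take

$$
u_\pm=\pm\Delta,\qquad g_\pm(y)=M(z)\mp\big(D(z)+z\big),\qquad z=\Delta(y-m). \tag{12}
$$

For this pair, $f(x)=f_{D,M}(\Delta x)$.

Choose $D,M$ attaining (3). Then $D(0)=0$, so $g_\pm=a+O(\Delta)$, and (11) is $O(\Delta^N)$. For uniformly positive laws, $D_{\rm KL}\le C\|\cdot\|_1^2$. This proves part (i).

### B.2 The inverse inequality

We prove the following statement, which implies part (ii).

> Let $a\ne0$, $N=N_r(a)$ and $J\ge N+1$. There is no sequence of pairs $\theta_\pm$, both converging to a model $(u_*,a)$, with $h>0$ and $\max_j|f(x_j)|=o(h^N)$.

Suppose that such a sequence exists, and suppress its index. Put $R=\bar D/h$. From $\sinh\bar D(x_j)=e^{\bar M(x_j)}\sinh(hx_j)+o(h)$ we obtain

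$$
R(x_j)-x_je^{\bar M(x_j)}\to0. \tag{13}
$$

The nodes converge to $J\ge r+1$ distinct points, and $\bar M\to a$. Hence $R\to\lambda x$ coefficientwise.

*Rescaling.* With subscripts denoting coefficients, set

$$
t=\max\Big\{h,\ \max_{2\le i\le r}|R_i|^{1/(i-1)},\ \max_{1\le i\le r}|\bar M_i|^{1/i}\Big\}.
$$

Then $t\to0$. Along a subsequence,

$$
h/t\to\kappa\in[0,1],\qquad tR(z/t)\to\lambda zQ_b(z),\qquad\bar M(z/t)\to M_*(z),
$$

with $M_*(0)=a$. The choice of $t$ ensures that

$$
(\kappa,\ b,\ M_*-a)\ne(0,0,0). \tag{14}
$$

The entire functions $\tilde f(z)=(t/h)f(z/t)$ converge locally uniformly to

$$
f_*(z)=\lambda zQ_b\,\chi(\kappa\lambda zQ_b)-e^{M_*}z\,\chi(\kappa z).
$$

*Order of the limit.* The differences $x_i-x_j$ are fixed. For $0\le k\le N$, the divided differences therefore satisfy

$$
\tilde f[tx_1,\dots,tx_{k+1}]=\frac{t^{1-k}}h\,f[x_1,\dots,x_{k+1}]=o(t^{1-k}h^{N-1})=o(t^{N-k}).
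$$

The nodes $tx_j$ tend to zero, so the left side converges to $f_*^{(k)}(0)/k!$. Thus $\operatorname{ord}_0f_*\ge N+1$.

*Contradiction.* If $\kappa>0$, then $\kappa f_*(z/\kappa)=f_{D,M}(z)$ with $D=\lambda zQ_b(z/\kappa)$ and $M=M_*(z/\kappa)$. This contradicts (3).

If $\kappa=0$, then $\log Q_b=M_*-a+O(z^N)$. Since $N\ge2r+1$, we get $\mathbf F(b,0,0)=0$. Lemma 4 gives $b=0$, and hence $M_*=a$. This contradicts (14).

### B.3 Classes that are not small

Let $N^*$ be the exponent in part (iii). The hypothesis excludes the constant $0$ from $\mathcal G$, so $N^*\le5r-2<J$. If the inequality fails, there are convergent pairs $\theta_\pm$ in $\mathcal K$ with $\max_j|f(x_j)|=o(h^{N^*})$.

Suppose that $h$ has a positive limit. The limiting $f$ has $J>7r-4$ real zeros. Lemma 6, applied in the variable $z=hx$, gives $g_+=-2h(y-m)$ in the limit. This polynomial has opposite signs at $y_1$ and $y_J$, contrary to the hypothesis.

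Thus $h\to0$. The two limits have the same utility and the same law. Since $J>r$, they have the same response polynomial $g$. Section B.2 rules out constant $g$.

If $g$ is nonconstant, (13) shows that $xe^{H(x)}-R_*(x)$ has $J$ real zeros. Here $H=\lim\bar M$ is nonconstant and $R_*=\lim R\in\mathcal V_r\setminus\{0\}$.

- For $r\ge2$, (10) allows at most $3r+1<7r-3$ zeros.
- For $r=1$, the second derivative has one zero, so there are at most $3<J$ zeros.

Both cases are contradictions. This proves Theorem 1. □

## C Proof of Theorem 3

### C.1 Exact aliases

If $a=0$, use (12) with $(D,M)=(z,0)$.

Now let $J\le2r+1$. For nodes $\mathbf z\in\mathbb R^{2r+1}$, define the divided differences

$$\Phi_k=f_{D,M}[z_1,\dots,z_{k+1}],\qquad0\le k\le2r,$$

where

$$
D=D_0+D_1z+\lambda\sum_{i=1}^{r-1}b_iz^{i+1},\qquad M=a+\sum_{i=1}^rM_iz^i.
$$

The $\Phi_k$ are analytic in the coefficients and the nodes, including at repeated nodes. At $\mathbf z=0$ they are the Taylor coefficients of $f_{D,M}$.

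*The first $r+2$ equations.* At $\mathbf z=0$ and for each $b$, the equations $\Phi_0=\dots=\Phi_{r+1}=0$ have the unique solution $D_0=0$, $D_1=\lambda$, $M=M_b$. Their Jacobian in $(D_0,D_1,M_1,\dots,M_r)$ is triangular there, with diagonal $(1,1,-\lambda,\dots,-\lambda)$.

Fix a closed ball $\mathcal B$ of values of $b$ to which Lemma 5 applies; for $r=1$ it is a single point. By the implicit function theorem and compactness, the solution extends smoothly to all $b\in\mathcal B$ and all small $\mathbf z$. Its coefficients are bounded, and $D_0=O(|\mathbf z|)$. For $r=1$, no equations remain.

*The remaining $r-1$ equations.* For $r\ge2$, substitute this solution into $(\Phi_{r+2},\dots,\Phi_{2r})$. This gives a map $\Psi_{\mathbf z}:\mathcal B\to\mathbb R^{r-1}$. By (8), $\Psi_0(b)$ lists the coefficients of $z^{r+2},\dots,z^{2r}$ in

$$e^{M_b}\sinh z\sum_{n>r}F_n(b,\lambda,1)z^n.$$

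Hence $\Psi_0(b)=L(b)\mathbf F(b,\lambda,1)$, where $L(b)$ is triangular with every diagonal entry equal to $\lambda>0$. Shrinking the off-diagonal entries to zero leaves the zero set unchanged. By Lemma 5, $\Psi_0$ has nonzero degree.

Since $\Psi_{\mathbf z}\to\Psi_0$ uniformly on $\mathcal B$, the map $\Psi_{\mathbf z}$ has a zero for every small $\mathbf z$. There all the $\Phi_k$ vanish, so $f_{D,M}$ vanishes at every node.

*Construction of the models.* Take $u_\pm=\pm\Delta$ and $z_j=\Delta(y_j-m)$ for $j\le J$. Set any remaining nodes to zero. The polynomials in (12) satisfy $g_\pm=a+O(\Delta)$, so both models lie in $\mathcal K$ for small $\Delta$. By (11), their laws coincide.

Under this common law, a $\delta$-correct rule would report each sign with probability at least $1-\delta>1/2$. This is impossible, which proves part (i).

### C.2 Lower bound

Apply (2) to the pair in Theorem 1(i), and use $\mathrm{kl}(1-\delta,\delta)\ge c\log(1/\delta)$ for $\delta\le1/4$. Together with $N\ge2r+1$, this proves part (ii).

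### C.3 An attaining rule

Assume (4), and let $\hat P_n$ be the empirical law. For an alphabet of size $J+1$, Agrawal (2020, Theorem I.2) proves

$$
\mathbb P_\theta\big(nD_{\rm KL}(\hat P_n\|P_\theta)\ge\beta\big)\le e^{-\beta}(e\beta/J)^J\qquad(\beta>J). \tag{15}
$$

Hoeffding's inequality and a union bound over subsets of the alphabet give

$$
\mathbb P_\theta\big(\|\hat P_n-P_\theta\|_1\ge\eta\big)\le2^{J+1}e^{-n\eta^2/2}. \tag{16}
$$

*The rule.* For $x>0$, let $\beta(x)>J$ solve $\beta-J\log(e\beta/J)=x$. This function is increasing, and $\beta(x)/x\to1$ as $x\to\infty$. Fix an integer $n_0\ge1$. For $i\ge0$, set

$$
n_i=\lceil n_0e^{\sqrt i}\rceil,\qquad
\beta_i=\beta\Big(\log\frac{(i+1)(i+2)}\delta\Big),\qquad
Z_i^\pm=n_i\min_{\theta'\in\mathcal K:\ \pm u'\le0}D_{\rm KL}(\hat P_{n_i}\|P_{\theta'}).
$$

Stop at the first $n_i$ with $\max(Z_i^+,Z_i^-)\ge\beta_i$. Report $+$ if $Z_i^+\ge\beta_i$, and report $-$ otherwise. The inspection times satisfy $n_{i+1}\le4n_i$ and $n_{i+1}/n_i\to1$.

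*Error probability.* A wrong report at time $n_i$ implies $n_iD_{\rm KL}(\hat P_{n_i}\|P_\theta)\ge\beta_i$. By (15), the total probability of a wrong report is at most $\sum_{i\ge0}\delta/((i+1)(i+2))=\delta$.

*Expected cost.* Suppose that $u>0$; the other sign is treated identically. By (4), every model with $u'\le0$ is at $\ell_1$ distance at least $\gamma=cu^N$ from $P_\theta$.

If $\tau>n_i$ and $n_i\gamma^2\ge8\beta_i$, Pinsker's inequality places $\hat P_{n_i}$ within $\gamma/2$ of such a model. Thus (16) gives

$$
\mathbb P_\theta(\tau>n_i)\le2^{J+1}e^{-n_i\gamma^2/8}\qquad\text{whenever }n_i\gamma^2\ge8\beta_i. \tag{17}
$$

Write $\ell(x)=\log\log(e^e+x)$, so that $\ell(xy)\le\ell(x)+\ell(y)$. Since $i\le\log^2(n_i/n_0)$,

$$
\beta_i\le C\Big[\log\frac1\delta+\ell\Big(\frac1{n_0\gamma^2}\Big)+\ell(n_i\gamma^2)\Big].
$$

For a sufficiently large constant $C'$, the condition in (17) therefore holds for all $n_i\ge\bar n$, where

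$$
\bar n=n_0+C'\gamma^{-2}\Big[\log\frac1\delta+\ell\Big(\frac1{n_0\gamma^2}\Big)\Big].
$$

Every $n\ge4\bar n$ has an inspection time in $[n/4,n]$. Hence

$$
\mathbb E_\theta\tau\le\lceil4\bar n\rceil+2^{J+1}\sum_{n\ge1}e^{-n\gamma^2/32}\le C\bar n.
$$

In particular, the rule stops almost surely and is $\delta$-correct.

Taking $n_0=1$ gives the inequality in (6). Taking $n_0=\lceil\Delta^{-2N}\rceil$ makes $1/(n_0\gamma^2)$ bounded for $|u|\ge\Delta$. This gives the upper bound in (5).

*The pointwise constant.* Fix $\theta$ with $u>0$, take $n_0=1$, and choose $0<I''<I'<I(\theta)$. The map $P\mapsto\min_{u'\le0}D_{\rm KL}(P\|P_{\theta'})$ is continuous. So there is $\eta>0$ such that $Z_i^+\ge n_iI'$ whenever $\|\hat P_{n_i}-P_\theta\|_1<\eta$.

For $n_i\ge\log(1/\delta)/I''$, the argument of $\beta$ in $\beta_i$ is at most $n_iI''+o(n_i)$. For small $\delta$, we therefore have $\beta_i\le n_iI'$ at all these times. The first of them is $(1+o(1))\log(1/\delta)/I''$.

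By (16) and $n_{i+1}\le4n_i$, the expected time spent after that inspection is bounded independently of $\delta$. Letting $I''\uparrow I(\theta)$ gives

$$
\limsup_{\delta\to0}\frac{\mathbb E_\theta\tau}{\log(1/\delta)}\le\frac1{I(\theta)}.
$$

The matching lower limit follows from (2). This proves Theorem 3. □
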